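# A short proof of the entropy bounds on Bayesian learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A process with values in a finite set has law $P$ and is forecast according to a law $Q$. Gossner and Tomala (2008) bounded the average forecast error in terms of relative entropy, and deduced a merging theorem and a bound on the cost of learning. We give a self-contained proof of these results, with the same constants. The error bounds come from expanding one square, and almost sure merging comes from the tail of one convergent series. The latter step needs only $\sum_n d(P_n\|Q_n)/n^2<\infty$, where $P_n$ and $Q_n$ are the $n$-stage marginals.

*AMS Classification:* 62C10; 62B10; 91A26

*Keywords:* Bayesian learning; Merging; Relative entropy; Repeated decision problem

## 1. Introduction

An agent forecasts each term of a finite-valued random sequence from the preceding ones. The forecasts are computed from a prior $Q$, while the sequence is drawn from $P$. Let $E_n$ be the expected variational error of the forecasts, averaged over the first $n$ stages, and let $D_n$ be the relative entropy between the two laws of these stages.

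Gossner and Tomala (2008), henceforth GT, prove that $E_n\le\sqrt{D_n/2n}$, together with a pathwise version of this bound (their Propositions 3 and 4). Their main theorem on merging (Theorem 11) turns these bounds into conditions for merging on average, and for almost weak merging in the sense of Lehrer and Smorodinsky (1996). The two bounds also appear in Ryabko and Hutter (2006).

Both papers quote Pinsker's inequality, apply Jensen's inequality twice, and use the chain rule. To reach almost sure merging, GT then apply Markov's inequality and the Borel–Cantelli lemma along a polynomial subsequence, and interpolate between its terms.

This note keeps only the chain rule, which we prove, and replaces the rest by two observations. First, expanding a square bounds the relative entropy from below by an *affine* function of the forecast error, and an affine bound can be averaged over stages and paths as it stands. The computation rests on a known integral formula, from which Nishiyama and Sason (2020) derive Pinsker's inequality. Second, the entropy accumulated along a path is non-decreasing, so its time average is at most the tail of a series. The almost sure statement thereby becomes a case of the pathwise one, under a weaker hypothesis than that of GT.

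Section 3 proves the two bounds. Section 4 proves the merging theorem and compares the argument with earlier ones. Section 5 recovers the bound on the cost of learning.

## 2. Preliminaries

Fix a finite set $X$ and two probability measures $P,Q$ on $X^\infty$ with its product $\sigma$-field. For $\omega=(x_1,x_2,\ldots)$, write $\omega_n=(x_1,\ldots,x_n)$, and let $P_n,Q_n$ be the two laws of $\omega_n$. The conditional laws of the $m$-th term given the past are
$$p_m=P(\cdot\,|\,\omega_{m-1}),\qquad q_m=Q(\cdot\,|\,\omega_{m-1}).$$
After a null history they are arbitrary probability vectors. For probability vectors $p,q$ on a finite set, put
$$\|p-q\|=\frac12\sum_x|p(x)-q(x)|,\qquad d(p\|q)=\sum_x p(x)\ln\frac{p(x)}{q(x)}.$$
A term of the last sum is $0$ if $p(x)=0$, and $+\infty$ if $p(x)>0=q(x)$.

**Definition 1.** The *error* at stage $m$ is $e_m=\|p_m-q_m\|$. We set
$$\bar e_n=\frac1n\sum_{m=1}^n e_m,\qquad E_n=\mathbf E_P\,\bar e_n,\qquad d_n=\sum_{m=1}^n d(p_m\|q_m),\qquad D_n=d(P_n\|Q_n).$$

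Thus $\bar e_n$ and $d_n$ are functions of $\omega$, while $E_n$ and $D_n$ are numbers. Entropies may be infinite.

## 3. Entropy bounds on the average error

**Lemma 2.** *For all probability vectors $p,q$ on $X$ and every real $\lambda$,*
$$d(p\|q)\ge 4\lambda\|p-q\|-2\lambda^2 .$$

**Proof.** We may assume $d(p\|q)<\infty$ and discard the points where $q$ vanishes, since $p$ vanishes there too. Let $h=p-q$. For $0<s\le1$, $r_s=p-sh$ is a positive probability vector. At each point of $X$, including those where $p=0$,
$$\int_0^1\frac{h^2}{r_s}\,s\,ds=\int_0^1\Big(\frac{ph}{p-sh}-h\Big)ds=p\ln\frac pq-h .$$
Since $\sum_x h=0$, $\sum_x|h|=2\|p-q\|$ and $\sum_x r_s=1$, expanding the square gives
$$0\le\int_0^1\sum_x\frac{(|h|-2\lambda r_s)^2}{r_s}\,s\,ds=d(p\|q)-4\lambda\|p-q\|+2\lambda^2 .\qquad\square$$

The case $\lambda=0$ shows that $d_n$ is non-negative and non-decreasing in $n$.

**Proposition 3.** *For every $n$ we have $\mathbf E_P\,d_n=D_n$, and*
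$$\bar e_n(\omega)\le\sqrt{\frac{d_n(\omega)}{2n}}\quad\text{for every }\omega,\qquad\qquad E_n\le\sqrt{\frac{D_n}{2n}} .$$

**Proof.** Under either law, the probability of a history is the product of its conditional probabilities. Hence, when $P(\omega_n)>0$,
$$\ln\frac{P(\omega_n)}{Q(\omega_n)}=\sum_{m=1}^n\ln\frac{p_m(x_m)}{q_m(x_m)},$$
and no term equals $-\infty$. Taking expectations, with the $m$-th term conditioned on $\omega_{m-1}$, gives $D_n=\mathbf E_P\,d_n$.

Averaging Lemma 2 over the first $n$ stages yields, for all $\omega$ and $\lambda$,
$$\frac{d_n(\omega)}n\ge4\lambda\,\bar e_n(\omega)-2\lambda^2 .$$
For the first bound, choose $\lambda=\bar e_n(\omega)$. For the second, choose $\lambda=E_n$ and take expectations. $\square$

## 4. Application to merging

We use the same notions of merging as GT.

**Definition 4.**

- *$Q$ almost weakly merges to $P$ at $\omega$* if, for each $\varepsilon>0$, the proportion of stages $m\le n$ with $e_m(\omega)\ge\varepsilon$ tends to $0$.
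- *$Q$ almost weakly merges to $P$* if this holds at $P$-almost every $\omega$.
- *$Q$ almost weakly merges on average to $P$* if $E_n\to0$.

The next statement contains Theorem 11 of GT.

**Theorem 5.**

(1) *If $d_n(\omega)/n\to0$, then $\bar e_n(\omega)\to0$ and $Q$ almost weakly merges to $P$ at $\omega$.*

(2) *If $D_n/n\to0$, then $Q$ almost weakly merges on average to $P$, with $E_n\le\sqrt{D_n/2n}$. In particular, $E_n=O(1/\sqrt n)$ when $(D_n)$ is bounded.*

(3) *If $\sum_n D_n/n^2<\infty$, then $d_n/n\to0$ and $\bar e_n\to0$ $P$-a.s., and $Q$ almost weakly merges to $P$. This applies whenever $D_n\le Cn^\beta$ with $C>0$ and $\beta<1$.*

**Proof.**

(1) Proposition 3 gives $\bar e_n(\omega)\to0$, and the proportion in Definition 4 is at most $\bar e_n(\omega)/\varepsilon$.

(2) This is the second bound of Proposition 3.

(3) The non-negative series $\sum_m d_m/m^2$ has expectation $\sum_m D_m/m^2<\infty$, so it converges $P$-a.s. Since $(d_m)$ is non-decreasing,
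$$\frac{d_n}{n}\le d_n\sum_{m\ge n}\frac1{m^2}\le\sum_{m\ge n}\frac{d_m}{m^2}\longrightarrow0\qquad P\text{-a.s.}$$
Now apply (1). $\square$

The proof of the main theorem is now complete. The rest of this section discusses it.

**Remark 6.** The shortest complete proof that we could assemble from earlier work inserts the proof of Pinsker's inequality by Nishiyama and Sason (2020, Proposition 1) into the argument of GT. That proof and ours share the chain rule, the one-line count in (1), and the formula
$$d(p\|q)=\int_0^1\sum_x\frac{h^2}{r_s}\,s\,ds .$$
This formula is Eq. (28) of Nishiyama and Sason, who give its earlier history. Schmitt (2026, Section 5) also derives Pinsker's inequality from its scalar form. The remaining steps compare as follows.

| Step | Earlier route | This note |
|---|---|---|
| One stage | Cauchy–Schwarz bound of the variational distance by $\chi^2$ | Expand one square |
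| Average over stages | Jensen's inequality | Linearity |
| Average over paths | Jensen's inequality | Linearity |
| Almost sure merging | Subsequence depending on $\beta$, Markov's inequality, Borel–Cantelli, interpolation | Tail of one series |

In the first three rows the saving is modest: the standard device of replacing a parabola by its tangents merges three convexity arguments into one. The main saving is in the last row, where a single display replaces Proposition 8 and Lemma 9 of GT and proves more. That display is a form of the classical Kronecker lemma for non-negative terms.

**Remark 7.** Ryabko and Hutter (2006, Theorem 6) assume that $Q(\omega_n)\ge\gamma_nP(\omega_n)$ for all histories, with constants $\gamma_n>0$ such that $\sum_n(\ln\gamma_n)^2/n^2<\infty$. They obtain $d_n/n\to0$ a.s. from martingale convergence, a truncation and a martingale strong law. Their assumption gives $D_n\le\ln(1/\gamma_n)$, so Theorem 5(3) reaches the same conclusion as soon as $\sum_n\ln(1/\gamma_n)/n^2<\infty$. This weaker condition is listed in their summary table, although their theorem and its proof use the squared one.

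The following variant of Example 10 of GT shows that the series in (3) gives the exact growth condition.

**Example 8** *(Summability cannot be relaxed).* Let $\varphi:\{1,2,\ldots\}\to[0,\infty)$ be non-decreasing with $\sum_n\varphi(n)/n^2=\infty$. We construct $P,Q$ on $\{0,1\}^\infty$ such that $D_n\le\varphi(n)$ for all $n$, and almost weak merging fails at $P$-almost every $\omega$.

For $k\ge1$, put $\Delta_k=\varphi(2^k)-\varphi(2^{k-1})$ and $\alpha_k=\min(1,\Delta_k/2^k)$. Then $\sum_k\alpha_k=\infty$, because
$$\sum_{n\ge1}\frac{\varphi(n)}{n^2}\le\sum_{k\ge1}\frac{\varphi(2^k)}{2^{k-1}}=2\varphi(1)+4\sum_{k\ge1}\frac{\Delta_k}{2^k}.$$

Let block $k$ consist of the stages $2^k\le m<2^{k+1}$. Under both laws, $x_1=0$, the blocks are independent, and block $k$ begins with a $1$ with probability $\alpha_k$. Call such a block *active*. Under $P$, the remaining symbols of every block are $0$. Under $Q$, they are independent fair tosses in an active block, and $0$ otherwise.

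Almost surely under $P$, each non-initial stage of an active block has $e_m=1/2$ and $d(p_m\|q_m)=\ln2$, while $p_m=q_m$ at all other stages. So $D_1=0$ and, for $n$ in block $k$,
$$D_n=\mathbf E_P\,d_n\le\sum_{j\le k}\alpha_j2^j\ln2\le\sum_{j\le k}\Delta_j\le\varphi(n).$$
By the second Borel–Cantelli lemma, infinitely many blocks are active $P$-a.s. At the end of an active block $k$, the proportion of stages with error $1/2$ is at least $(2^k-1)/(2^{k+1}-1)\ge1/3$.

## 5. Application to the cost of learning

For completeness we recover Theorem 16 of GT, by a condensed form of their argument. Let $A$ be a compact action space and $\pi:A\times X\to\mathbb R$ a continuous payoff function, with $\|\pi\|=\max|\pi|$. After each history $\omega_{m-1}$, a $P$-optimal strategy selects an action $a_m$ maximizing $\sum_xp_m(x)\pi(\cdot,x)$, and a $Q$-optimal strategy selects an action $b_m$ maximizing $\sum_xq_m(x)\pi(\cdot,x)$. The loss at stage $m$ is
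$$\ell_m=\sum_xp_m(x)\big(\pi(a_m,x)-\pi(b_m,x)\big).$$
The *costs of learning* $c_n(\omega)$ and $C_n$ are the suprema, over $Q$-optimal strategies, of $\frac1n\sum_{m\le n}\ell_m(\omega)$ and of its $P$-expectation, respectively.

**Theorem 9.** *For every $n$ and $\omega$:*

(1) $0\le c_n(\omega)\le4\|\pi\|\,\bar e_n(\omega)\le2\sqrt2\,\|\pi\|\sqrt{d_n(\omega)/n}$.

(2) $0\le C_n\le4\|\pi\|\,E_n\le2\sqrt2\,\|\pi\|\sqrt{D_n/n}$.

**Proof.** Let $g=\pi(a_m,\cdot)-\pi(b_m,\cdot)$. By optimality, $g$ has non-negative mean under $p_m$ and non-positive mean under $q_m$. As $|g|\le2\|\pi\|$,
$$0\le\ell_m\le\sum_x\big(p_m(x)-q_m(x)\big)g(x)\le4\|\pi\|\,e_m .$$
This holds for every $Q$-optimal strategy. Average over $m\le n$, take expectations for (2), and apply Proposition 3. $\square$

## References

Gossner, O., Tomala, T., 2008. Entropy bounds on Bayesian learning. Journal of Mathematical Economics 44, 24–32.

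Lehrer, E., Smorodinsky, R., 1996. Compatible measures and merging. Mathematics of Operations Research 21, 697–706.

Nishiyama, T., Sason, I., 2020. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. Entropy 22 (5), 563. Numbering as in arXiv:2004.11197.

Ryabko, D., Hutter, M., 2006. On sequence prediction for arbitrary measures. Technical Report IDSIA-13-06, arXiv:cs/0606077.

Schmitt, L., 2026. Relative entropy representations via tracial joint spectral measures. arXiv:2609.12547.
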